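# Random Parity Circuits Are as Hard to Evaluate as the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly wired feedforward circuits are considered in which each gate is a two-input XOR with probability $p$ and the constant FALSE otherwise. The inputs are uniformly random, the width is $L$, and the depth is a polynomial no smaller than $L^4$. For $p\le 1/2$ these circuits saturate to FALSE. For every $1/2<p<1$ it is shown that their evaluation is complete for $\oplus\mathbf L$ on average, under nonuniform reductions. If a method predicts one output, at all large widths, with a constant advantage over always answering FALSE, then it solves every problem in $\oplus\mathbf L$ in the worst case. No unproved assumption enters the reduction. Consequently, the known logarithmic-space sampler of circuits together with their solutions cannot be improved to a logarithmic-space evaluator unless $\oplus\mathbf L\subseteq\mathbf{LOGSPACE}/\mathrm{poly}$.

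## 1. Introduction

Random ensembles of computational problems often have an easy phase and a phase that looks hard. Evidence for the hard phase usually consists of the failure of particular algorithms. It is much rarer to show that the typical instances of a sparse ensemble, with no built-in structure, are as hard as any instance.

Machta, DeDeo, Mertens and Moore [1] studied such phases for the parallel evaluation of randomly wired layered circuits. They found that some ensembles saturate to a constant, and argued that those that do not are presumably hard. They also gave a fast parallel method for generating a random circuit together with its solution, and concluded that sampling is easier than solving. This conclusion needs a lower bound for solving, which was not proved.

In this paper we supply one. We consider mixtures of XOR gates and constant gates, which realize the two-input logistic recursion of [1]. The relevant complexity class is $\oplus\mathbf L$, the problems reducible in logarithmic space to counting paths modulo 2 in an acyclic graph. Determinants and iterated matrix products over $\mathbb F_2$ are complete for it [2], and its nonuniform version contains directed reachability [3]. Its problems have polynomial-size bounded fan-in circuits of depth $O(\log^2 n)$.

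We show that the mixture passes from trivial to $\oplus\mathbf L$-complete on average when the fraction of XOR gates crosses $1/2$. The sampler of [1] only counts and follows a single path. It therefore runs in logarithmic space, given access to its random bits and up to rounding of probabilities. Our result says that evaluation cannot be done in the same way unless $\oplus\mathbf L\subseteq\mathbf{LOGSPACE}/\mathrm{poly}$. The hardness established here separates levels inside $\mathbf{NC}$, and we do not claim that these circuits are inherently sequential.

Worst-case to average-case reductions for products go back to Babai [4] and Kilian [5], who insert a random group element and its inverse between successive factors. Ishai and Kushilevitz [6] gave a version for $\oplus\mathbf L$, which underlies later average-case results [7, 8]. These methods produce dense random matrices or distributions tailored to the reduction. Moitra, Mossel and Sandon [9] obtained $\mathbf{NC}^1$-hardness for a broadcast model designed around a finite group. We keep the outline of Kilian's method, but our matrices are singular, have at most two ones per row, and come from a prescribed distribution.

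The new ingredient is a mixing theorem for polynomially many trajectories run through the same circuit. Joint trajectories have been studied in the limit of infinite width [10], and an invertible relative of our process is the product replacement chain [11]. Our proof borrows two ideas: that a bounded entropy must have small increments [12], and the telescoping of mutual information used in pinning lemmas [13, 14].

Section 2 defines the ensemble and states the results. Section 3 analyzes densities and ranks, and Sec. 4 uses them to prove the mixing theorem. The reduction is given in Sec. 5, and Sec. 6 is a discussion.

## 2. Random Parity Circuits

The circuit has $L$ uniformly random input bits and $D$ levels of $L$ gates. Each gate is independently XOR with probability $p$ and FALSE otherwise. It is assigned two positions on the previous level, uniformly and with replacement.

Level $t$ is thus a random matrix $A_t$ over $\mathbb F_2$. Its $j$th row is $b_j(e_{\alpha_j}+e_{\beta_j})$, where $b_j$ is the gate type and $\alpha_j,\beta_j$ are the two positions. We also write $A_t$ for the list of these choices, and put
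$$W_{s,t}=A_t\cdots A_{s+1}.$$

The *density* of a vector is its fraction of ones. If $x$ has density $\tau$, the entries of $A_tx$ are independent and equal 1 with probability
$$F(\tau)=2p\,\tau(1-\tau).$$

For $p\le1/2$, concavity shows that the expected density obeys $\bar\tau_{t+1}\le\bar\tau_t-\bar\tau_t^2$, so $\bar\tau_t\le1/t$. The last level is then all FALSE except with probability $L/D$.

From now on we fix $1/2<p<1$. The stable fixed point is
$$\tau^*=1-\frac1{2p}<\frac12,$$
and always answering FALSE predicts a deep gate with error $\tau^*+o(1)$. Exact evaluation is in $\oplus\mathbf L$, since the value of a gate is the parity of the number of XOR paths joining it to TRUE inputs.

**Theorem 1.** *Fix $1/2<p<1$, $\epsilon>0$, and a polynomially bounded depth $D(L)\ge L^4$. Suppose that for all large $L$ a Boolean function $\Pi_L$, given the circuit and its inputs, predicts the first gate of the last level with error probability at most $\tau^*-\epsilon$.*

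*Then for every language in $\oplus\mathbf L/\mathrm{poly}$, membership on inputs $z$ of length $n$ is the majority of $O(n)$ terms. Each term is a constant or a possibly negated copy of $\Pi_L$, with $L=n^{O(1)}$, whose arguments are constants and literals of $z$.*

In particular, predictors in $\mathbf{TC}^0/\mathrm{poly}$, $\mathbf{NC}^1/\mathrm{poly}$ or $\mathbf{LOGSPACE}/\mathrm{poly}$ would put all of $\oplus\mathbf L$ in the same class. Polynomial-size predictors of depth $o(\log^2L)$ would give polynomial-size circuits of depth $o(\log^2n)$ for worst-case directed reachability.

The proof follows many input vectors at once. A *table* is a matrix $X\in\mathbb F_2^{L\times w}$. Its rows $X(j)$ lie in $G=\mathbb F_2^w$, and it evolves by $X_t=A_tX_{t-1}$. Call $X$ *good* if $Xv$ has density within $\gamma=L^{-1/3}$ of $\tau^*$ for every nonzero $v\in G$. The next theorem says that the circuit forgets which basis of the column space it started from.

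**Theorem 2.** *Fix $1/2<p<1$. For every large $w$ there is a width $L=\Theta(w^{200})$ with the following property. For every good table $X$, every $g\in GL_w(\mathbb F_2)$ and every $T\ge L^3$, the laws of $W_{0,T}X$ and $W_{0,T}Xg$ are within $O(w^{-3/2})$ in total variation.*

We have not optimized the exponents. Throughout,
$$N=w^{200},\qquad L=\Theta(N),\qquad \delta=w^{-7},\qquad \ell=w^{81},\qquad \sigma=2\tau^*.$$
Constants $c,C$ may depend on $p$ and change from line to line. *Negligible* means smaller than every inverse power of $L$. Entropies and the divergence $\mathrm{KL}$ are measured in bits.

## 3. Analysis of Densities and Ranks

### 3.1 Densities

**Lemma 1.** *Except with negligible probability, a good table stays good for polynomially many levels, and a uniformly random table becomes good within $O(\log L)$ levels.*

*Proof.* On $[\tau^*-\gamma,\frac12+\gamma]$ we have $|F'|\le1-c$, and $F$ maps this interval into itself with margin $c\gamma$. By Hoeffding's inequality and a union bound over $2^w$ combinations, every density lies within $c\gamma/2$ of its conditional mean at every step. Its distance $d$ from $\tau^*$ is therefore replaced by at most $(1-c)d+c\gamma/2$. ∎

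We also need to control subspaces chosen after the wiring is known. The *support* of a subspace is the set of coordinates on which it is not identically zero.

**Lemma 2.** *Let $n\le\ell$. Except with negligible probability, the following holds for every subspace $U$ of dimension $m\ge w^{49}$ on which $W_{0,n}$ is injective. Put $M=\lfloor m/(2w^{29})\rfloor$. For all but $w^{29}$ levels $t\le n$, every subspace of $W_{0,t}U$ of codimension at most $M$ has support of size at least $(\sigma-4\delta)L$.*

*Proof.* We first treat single vectors. We may assume that each level has at most $(1+p)L/2$ XOR gates, which bounds all weights after level 0.

Consider a step from density $\tau$ and weight $a$, where $w^{15}\le a\le(1+p)L/2$. Call it *abnormal* if the new density differs from $F(\tau)$ by more than $\delta F(\tau)/4$. By the Chernoff bound, this has conditional probability at most $e^{-c\delta^2a}$.

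Suppose that some trajectory makes $k$ abnormal steps from weights in $[a,2a)$. There are at most $\ell^k$ choices for their times, and at most $(L+1)^{2a}$ for the vector at the first of them. The probability is therefore at most
$$\ell^k(L+1)^{2a}e^{-c\delta^2ak}.$$
Since $\delta^2a\ge w$, this is negligible for $k=\lceil C\delta^{-2}\log L\rceil$. Summing over dyadic ranges of $a$, every trajectory whose weight stays at least $w^{15}$ has $O(\delta^{-2}\log^2L)$ abnormal steps.

Call a density *low* if it is below $\tau^*-\delta$. A normal step ends below density $1/2$. For $\tau\le\tau^*-\delta$ we have $F(\tau)\ge(1+\delta)\tau$, so a normal step multiplies such a density by at least $1+\delta/2$. Since $F$ increases on $[0,\frac12]$, a normal step from $[\tau^*-\delta,\frac12]$ cannot end at a low density. Hence every trajectory whose weight stays at least $w^{15}$ is low at no more than
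$$Q=O(\delta^{-3}\log^3L)$$
levels.

Now suppose that the conclusion fails at $w^{29}$ levels. Pull the offending subspaces back to $U$ and intersect them. This gives a subspace $U'$ of dimension at least $m/2$.

Choose $x$ uniformly in $U'$. At each offending level its expected density is below $\tau^*-2\delta$, so it is low with probability at least $\delta$. Its expected number of low levels is therefore at least $\delta w^{29}=w^{22}$.

On the other hand, injectivity shows that at most $(\ell+1)(L+1)^{w^{15}}$ vectors of $U'$ ever have weight below $w^{15}$. These form a negligible fraction of $U'$. The same expectation is thus at most $Q+1=O(w^{21}\log^3L)$, a contradiction. ∎

### 3.2 Bottlenecks

A long circuit contains stretches of unusually small rank. We establish this without computing the rank, by showing that nearby widths are statistically almost indistinguishable. Write $R(n)=\operatorname{rank}W_{0,n}$.

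**Lemma 3.** *There is a constant $c_0>0$ such that, for every large $w$, some width $L\in[c_0N,N]$ and some integer $\rho$ satisfy:*

*(a) $R(\ell)\ge\rho+w^{49}$ with probability at least $1-\delta$;*

*(b) $R(\ell)<\rho$ with probability at most $1/L$;*

*(c) $R(\lfloor L^3/2\rfloor)\le\rho$ except with negligible probability.*

*Proof.* For $L\le N$, let $R_L^*$ be the rank of $\ell$ levels of width $L$ followed by one level of $N$ gates. In the natural coupling,
$$R(\ell+1)\le R_L^*\le R(\ell)\le L.\tag{1}$$

First take $L=N$. The map $F$ sends $[\tau^*/2,2/3]$ into its interior. A uniformly random input therefore reaches zero within $\ell+1$ levels with probability at most $(\ell+2)e^{-cN}$. This probability equals $\mathbb E\,2^{-R_N^*}$. Hence, for a suitable $c_0$, we have $R_N^*\ge3c_0N$ except with negligible probability.

Next compare widths $L$ and $L-1$, where $L\ge c_0N$. On each of the levels $0,\dots,\ell$, choose one position at random and forbid the next level to select it. Deleting these positions preserves the rank and leaves the model of width $L-1$.

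The modified law of one level has density $H/\mathbb EH$ relative to the original law, where $H$ counts the positions it does not select. The indicators summed in $H$ are negatively correlated, and $\mathbb EH\ge cN$. The $\chi^2$ divergence is therefore at most $1/\mathbb EH=O(1/N)$. Independence of the levels and Pinsker's inequality give
$$\mathrm{TV}(R_L^*,R_{L-1}^*)\le C\sqrt{\ell/N}.\tag{2}$$

Let $q_L$ be the largest integer with $\Pr[R_L^*\ge q_L]\ge1-\delta$. Then $\Pr[R_L^*\le q_L]>\delta$. Decrease the width from $N$ in steps of $j=w^{50}$ until it falls below $2c_0N$. In at most $N/j$ steps, $q_L$ falls by at least $c_0N$. Some step therefore has
$$q_L-q_{L-j}\ge c_0j\ge w^{49}.$$
Fix this $L$. Applying Eq. (2) $j$ times costs $O(w^{-9.5})\le\delta/2$. By Eq. (1),
$$\Pr[R(\ell+1)\le q_{L-j}]\ge\delta/2.$$

Let $\rho$ be the least integer with $\Pr[R(\ell+1)\le\rho]\ge1/L$. Then $\rho\le q_{L-j}$, which gives (a), and minimality gives (b). For (c), the circuit contains $L^2$ disjoint stretches of $\ell+1$ levels. Each independently has rank at most $\rho$ with probability at least $1/L$. ∎

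We use this width for the rest of the paper.

## 4. Entropy of Tables

We aim to show that, given only its later levels, a circuit produces an almost uniform table with columns in their image.

### 4.1 One level

**Lemma 4.** *Let $X$ be a random table that is good except with negligible probability. Let $A$ be an independent level, $B$ a fixed $L\times L$ matrix, and $Y=BAX$. Let $\xi=(X(\alpha),X(\beta))$, where $\alpha,\beta$ are fresh uniform indices. Then*
$$w\operatorname{rank}B-H(Y)\le Cw^3\,\bigl[I(A;Y)+I(\xi;Y,A)\bigr]+1/L.\tag{3}$$

*Proof.* Let $u_j$ be the $j$th column of $B$, and let $E_j$ be the span of $u_1,\dots,u_j$. Let $Y_j$ be $Y$ with its columns reduced modulo $E_j$. The set $J=\{j:u_j\notin E_{j-1}\}$ has $\operatorname{rank}B$ elements.

For $j\in J$, choose a linear functional that vanishes on $E_{j-1}$ and equals 1 on $u_j$. Applying it to the columns of $Y$ gives $y_j\in G$. The pair $(Y_j,y_j)$ is equivalent to $Y_{j-1}$, so
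$$w\operatorname{rank}B-H(Y)=\sum_{j\in J}\bigl[w-H(y_j\mid Y_j)\bigr].\tag{4}$$

Put
$$\iota_j=I(\xi;y_j\mid Y_j)+I(b_j;Y,\xi).$$
The first terms sum to $I(\xi;Y)$. The gate types are independent, so the second terms sum to at most $I(A;Y,\xi)$. Thus
$$\sum_{j\in J}\iota_j\le I(A;Y)+I(\xi;Y,A).\tag{5}$$

Fix $j\in J$ and abbreviate $Z=Y_j$, $y=y_j$ and $b=b_j$. We can write
$$y=y^0+b\eta,\qquad \eta=X(\alpha_j)+X(\beta_j),$$
where $(Z,y^0)$ does not involve gate $j$.

Let $P^0,P^1,P$ be the laws of $(Z,y^0)$, $(Z,y^0+\eta)$ and $(Z,y)$. Let $\Phi$ be the Markov kernel that adds to the second coordinate an independent sample from the law of $\eta$ given $Z$. We use the Hellinger distance $d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Markov kernels contract it, and $d^2\le\mathrm{KL}$.

Since $I(b;Z,y)=(1-p)\mathrm{KL}(P^0\|P)+p\,\mathrm{KL}(P^1\|P)$, we have
$$d(P^0,P)^2+d(P^1,P)^2\le C\iota_j.\tag{6}$$
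The fresh sum $X(\alpha)+X(\beta)$ has the same joint law with $(Z,y^0)$ as $\eta$ does. Data processing therefore gives
$$d(P^1,P^0\Phi)^2\le I(\eta;y^0\mid Z)\le I(\xi;y\mid Z,b=0)\le\frac{I(\xi;y,b\mid Z)}{1-p}\le\frac{\iota_j}{1-p}.\tag{7}$$
The last step uses $I(\xi;b\mid Z,y)\le I(b;Y,\xi)$. Equations (6) and (7) imply $d(P^0,P^0\Phi)\le C\sqrt{\iota_j}$, and hence
$$d(P,P^0\Phi^k)\le Ck\sqrt{\iota_j}\qquad(k\ge1).$$

Given $X$, the Fourier coefficient of $\eta$ at $v\ne0$ is $(1-2\tau)^2$, where $\tau$ is the density of $Xv$. For good $X$ this is at most $1-c$. Also, $\eta$ and $Z$ are independent given $X$. Except for a negligible set of $Z$, the table is good with conditional probability at least $1/2$. For such $Z$, all nontrivial coefficients of $\eta$ given $Z$ lie in $[0,1-c/2]$.

Let $P^*$ be the law of $Z$ together with an independent uniform element of $G$. For $k=\lceil Cw\rceil$, Parseval's identity makes $d(P^0\Phi^k,P^*)$ negligible. Thus $d(P,P^*)^2\le Cw^2\iota_j$, up to a negligible term.

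Finally, the density $f$ of $P$ relative to $P^*$ is at most $2^w$. On this range,
$$f\ln f-f+1\le Cw(\sqrt f-1)^2.$$
Consequently $w-H(y\mid Z)=\mathrm{KL}(P\|P^*)\le Cw^3\iota_j$, up to a negligible term. Summing and using Eqs. (4) and (5) proves the lemma. ∎

### 4.2 Short stretches

Fix a good initial table $X_0$. For given values of $A_{s+1},\dots,A_t$, define
$$\Delta_{s,t}=w\operatorname{rank}W_{s,t}-H(X_t),$$
where the entropy is taken over the first $s$ levels. This is the divergence of $X_t$ from a uniform table with columns in $\operatorname{im}W_{s,t}$.

**Lemma 5.** *Let $n=w^4$ and $n\le s\le t\le L^3$. Then*
$$\Delta_{s,t}\le Cw^4+w\,\mathbb E\bigl[\operatorname{rank}W_{s,t}-\operatorname{rank}W_{s-n,t}\bigm| A_{s+1},\dots,A_t\bigr].$$

*Proof.* Hold $A_{s+1},\dots,A_t$ fixed, and put
$$h_i=H(X_t\mid A_{s-i+1},\dots,A_s),\qquad r_i=\mathbb E\operatorname{rank}W_{s-i,t}.$$
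Apply Lemma 4 with $B=W_{s-i,t}$ and $A=A_{s-i}$, using $I(\xi;Y,A)\le2w$, and average. With $\kappa=Cw^3$ this gives
$$wr_i-h_i\le\kappa(h_i-h_{i+1})+3\kappa w\qquad(0\le i<n).$$

Set $g_i=wr_n-3\kappa w-h_i$. Since $r_i\ge r_n$, we obtain $g_{i+1}\ge(1+1/\kappa)g_i$. But $g_n\le wL$, whereas $(1+1/\kappa)^n\ge e^{cw}$. Hence $g_0\le1$, which is the assertion. ∎

### 4.3 Long stretches

We now prove Theorem 2. The idea is that a later bottleneck destroys many more dimensions than are missing in Lemma 5. The final table then says almost nothing about two random earlier rows, and Lemma 4 can be applied again with a small right-hand side.

Further levels cannot increase total variation, so take $T=L^3$.

**Choosing a level.** Put
$$\Lambda(W)=\max(\operatorname{rank}W-\rho,\,1),\qquad \phi(k)=\mathbb E\ln\Lambda(W_{0,k}).$$
The function $\phi$ is nonincreasing and lies in $[0,\ln L]$. Since $\ell=w^{81}$, there is an $\ell_0\le\ell-2w^{36}$ such that
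$$\phi(\ell_0)-\phi(\ell_0+2w^{36})\le w^{-44}.\tag{8}$$

Choose an integer $s$ uniformly in $[T/4,T/2]$, and set $t_1=s+\ell_0+w^{36}$. Then choose $t$ uniformly in $[s+\ell_0,t_1]$. Write $\mathcal A=(A_{s+1},\dots,A_T)$.

As a function of $s$ and $\mathcal A$, choose a complement $U$ of $\ker W_{s,t_1}$ inside $\ker W_{s,T}$. Let
$$U_t=W_{s,t}U,\qquad M=\lfloor\dim U/(2w^{29})\rfloor.$$
Let $\mathcal G$ be the event that all of the following hold:

1. $\operatorname{rank}W_{s,T}\le\rho$ and $\Lambda(W_{s,t_1})\ge w^{49}$.
2. $\Lambda(W_{s,t_1})\ge\Lambda(W_{s,t})/2$.
3. Every subspace of $U_t$ of codimension at most $M$ has support of size at least $(\sigma-4\delta)L$.

Condition 1 follows from Lemma 3, except with probability $O(\delta)$. Condition 2 fails with probability $O(w^{-44})$, by Eq. (8) and Markov's inequality. Condition 1 implies $\dim U\ge w^{49}$, so Lemma 2 gives condition 3 except with further probability $O(w^{29}/w^{36})$. Hence $\Pr[\mathcal G]=1-O(\delta)$.

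Abbreviate $\Lambda=\Lambda(W_{s,t})$ and $\Lambda'=\Lambda(W_{s-n,t})$, with $n=w^4$. On $\mathcal G$ we have $\Lambda\ge w^{49}$ and $M\ge\Lambda/(8w^{29})$. Always,
$$\operatorname{rank}W_{s,t}-\operatorname{rank}W_{s-n,t}\le\Lambda\ln(\Lambda/\Lambda')+1+(\rho-\operatorname{rank}W_{s-n,t})_+.$$
The last term has mean at most 1 by Lemma 3(b), and $\mathbb E\ln(\Lambda/\Lambda')\le w^{-44}$ by Eq. (8). Since $\Lambda$ is determined by $A_{s+1},\dots,A_t$, Lemma 5 yields
$$\mathbb E\Bigl[\mathbf 1_{\mathcal G}\frac{\Delta_{s,t}}M\Bigr]\le8w^{29}\Bigl(\frac{Cw^4}{w^{49}}+w\cdot w^{-44}\Bigr)=O(\delta^2).\tag{9}$$

**Two random rows.** Fix $s,t,\mathcal A$ in $\mathcal G$. Let $Z$ be $X_t$ with its columns reduced modulo $U_t$. Since $U_t\subseteq\ker W_{t,T}$, it determines $X_T$. Let $\nu$ be the law on $G$ that is uniform with probability $\sigma$ and zero otherwise. We show that two random rows are nearly independent samples of $\nu$, even given $Z$.

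Reveal $Z$, and then reveal $M$ independent uniform indices and their rows, one at a time. Call an index *new* if its coordinate functional on $U_t$ is not in the span of the earlier ones. By condition 3, each index is new with conditional probability at least $\sigma-4\delta$.

If $X_t$ were uniform with columns in $\operatorname{im}W_{s,t}$, every new row would be uniform given what had been revealed. Let $\Delta_i$ be the expected conditional divergence of the $i$th row from uniform, counted only when its index is new. Data processing and the chain rule give
$$\sum_{i=1}^M\Delta_i\le\Delta_{s,t}.$$

Let $\mu_i$ be the law of everything revealed before the $i$th index. By Pinsker's inequality, the joint law of this past and the $i$th row dominates
$$(\sigma-4\delta)\,\mu_i\otimes\mathrm{Uniform},$$
up to mass $O(\sqrt{\Delta_i})$.

To account for the remaining mass, note that the average density of $X_tv$ over $v\in G$ is half the fraction of nonzero rows. A good table therefore has at least $(1-\sigma-2\gamma)L$ zero rows. So the same joint law also dominates $(1-\sigma-2\gamma)\mu_i$ times the point mass at zero, up to mass
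$$\epsilon_{\mathcal A}=\Pr[X_t\text{ is not good}\mid\mathcal A].$$

Use the first bound on nonzero rows and the second on the zero row. The joint law is then within $O(\delta+\sqrt{\Delta_i}+\epsilon_{\mathcal A})$ of $\mu_i\otimes\nu$ in total variation.

Some two consecutive indices have $\Delta_i+\Delta_{i+1}\le4\Delta_{s,t}/M$. Their rows have the same joint law with $Z$ as any fresh pair $\xi$ of rows of $X_t$. Hence $(Z,\xi)$ is within
$$O\Bigl(\delta+\sqrt{\Delta_{s,t}/M}+\epsilon_{\mathcal A}\Bigr)$$
of the product of the law of $Z$ with $\nu\otimes\nu$.

**Conclusion.** The mean of $\epsilon_{\mathcal A}$ is negligible by Lemma 1. By Eq. (9), and on average over $s,t$, the law of $(X_T,\mathcal A,\xi)$ is within $O(\delta)$ of one in which $\xi$ is an independent sample of $\nu\otimes\nu$.

Two laws on $2w$ bits at distance $\epsilon$ have entropies differing by at most $2w\epsilon+\epsilon\log(e/\epsilon)$. This bound is concave in $\epsilon$, so
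$$\mathbb E_{s,t}\,I(\xi;X_T,\mathcal A)=O(w\delta).\tag{10}$$

The chain rule also gives
$$\sum_t I(A_{t+1};X_T\mid A_{t+2},\dots,A_T)\le H(X_T)\le wL.\tag{11}$$
Each value of $t$ is chosen with probability $O(1/T)$, so the chosen term has mean $O(w/L^2)$.

Apply Lemma 4 with $X=X_t$, $A=A_{t+1}$ and $B=W_{t+1,T}$, and average. Equations (10) and (11) give
$$\mathbb E\,\Delta_{t+1,T}=O(w^4\delta)=O(w^{-3}).$$
Fix a value of $t$ attaining this bound. By Pinsker's inequality, $X_T$ is within $O(w^{-3/2})$ of a uniform table with columns in the random subspace $\operatorname{im}W_{t+1,T}$. The latter law is invariant under right multiplication by $g$. This proves Theorem 2. ∎

## 5. Planting a Worst-Case Computation

We now prove Theorem 1. A function $f$ in $\oplus\mathbf L/\mathrm{poly}$ is described by a polynomial-size acyclic graph whose edges are labeled by literals or by TRUE. The value $f(z)$ is the parity of the number of paths from the source to the sink whose labels are all true.

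**A product of matrices.** Number the source 1 and list the edges in topological order of their tails. To an edge $i\to j$ assign the invertible matrix $I+e_je_i^{\mathsf T}$ if its label is true, and $I$ otherwise. Applied in order to $e_1$, these matrices leave $f(z)$ in the sink coordinate.

Add that coordinate to an unused coordinate $w$, and then undo the earlier operations in reverse order. We obtain
$$g(z)=g_m(z)\cdots g_1(z),\qquad g(z)e_1=e_1+f(z)e_w.\tag{12}$$
Each $g_i(z)$ is either $I$ or a fixed matrix $h_i$, according to one label. Choose $w=n^{O(1)}$ large enough to hold all coordinates and to ensure $w\ge\max(m,n)$. Take $L$ from Theorem 2.

**The random circuit.** Draw a uniform table $X_0$ and run it through $D-mL^3$ random levels, obtaining $X^{(0)}$. For $i=1,\dots,m$, draw two alternative blocks $B_i^0,B_i^1$ of $L^3$ levels, and set $X^{(i)}=B_i^0X^{(i-1)}$.

Couple the two blocks so that each, conditionally on everything drawn earlier, has the law of the ensemble. By Lemma 1 and Theorem 2, the coupling can also ensure
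$$B_i^1X^{(i-1)}=B_i^0X^{(i-1)}h_i\tag{13}$$
except with probability $O(w^{-3/2})$. To construct it, first couple the two sides of Eq. (13) optimally, and then draw each wiring conditionally on its resulting table. None of these choices depends on $z$.

Given $z$, use $B_i^1$ when the $i$th label is true and $B_i^0$ otherwise. Take $x=X_0e_1$ as the input. Every bit in the description of this instance is a constant or a literal.

For each fixed $z$, the selected levels are independent, have the law of the ensemble, and are independent of $X_0$. The instance therefore has exactly the required distribution. If $W$ is its matrix, Eq. (13) gives
$$WX_0=X^{(m)}g(z)\tag{14}$$
except with probability $O(w^{-1/2})$.

**Reading the answer.** For $a\in\{0,1\}$, let $c_a$ be the first entry of $X^{(m)}(e_1+ae_w)$. These bits do not depend on $z$. If $c_0\ne c_1$, vote for the $a$ such that $c_a$ equals the prediction of $\Pi_L$. Otherwise vote by a fair coin.

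By Eqs. (12) and (14), except with probability $o(1)$,
$$c_{f(z)}=(Wx)_1,\qquad c_{1-f(z)}=(Wx')_1.$$
Here $x'=X_0v$, with $v=g(z)^{-1}(e_1+(1-f(z))e_w)$. Since $v$ is neither $0$ nor $e_1$, the vector $x'$ is uniform and independent of $x$ and of the wiring.

Let $\mathcal E$ be the event that the first row of $W$ is nonzero. By Lemma 1,
$$\Pr[\mathcal E]=2\Pr[(Wx)_1=1]=2\tau^*+o(1).$$
Given any instance in $\mathcal E$, the bits $(Wx)_1$ and $(Wx')_1$ differ with probability $1/2$. Outside $\mathcal E$ they agree. The vote is therefore correct with probability
$$\frac12+\frac14\Bigl(\Pr[\mathcal E]-2\Pr[\mathcal E\text{ and }\Pi_L\text{ errs}]\Bigr)+o(1)\ \ge\ \frac12+\frac\epsilon2-o(1).$$

This holds for every $z$. A majority of $O(n)$ independent votes errs with probability below $2^{-n}$. As in Adleman's argument [15], some fixed choice of the randomness is then correct for all $z$. With that choice, each vote has the form stated in Theorem 1. ∎

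## 6. Discussion

For mixtures of XOR and FALSE gates of polynomial depth at least $L^4$, the average-case complexity of evaluation changes sharply at $p=1/2$. At or below this value the output is almost surely all FALSE. For $1/2<p<1$, even a small constant improvement on the trivial prediction is as hard, nonuniformly, as evaluating an arbitrary parity circuit. The gap between sampling and solving proposed in [1] thus follows from the worst-case hypothesis $\oplus\mathbf L\not\subseteq\mathbf{LOGSPACE}/\mathrm{poly}$. It requires no chaos in the density recursion, which converges to a stable fixed point throughout the hard phase.

Several questions remain. The pure XOR ensemble, $p=1$, is not covered, because Lemma 4 compares an active gate with a constant one. The couplings and the widths used by the reduction are only shown to exist, so the reduction is nonuniform and assumes a predictor for all large widths. It would also be interesting to replace the depth $L^4$ by an arbitrarily small power of $L$.

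## References

[1] J. Machta, S. DeDeo, S. Mertens and C. Moore. Parallel complexity of random Boolean circuits. arXiv:1102.3310, 2011.

[2] C. Damm. Problems complete for ⊕L. *Inform. Process. Lett.* 36, 1990.

[3] A. Wigderson. NL/poly ⊆ ⊕L/poly. *Structure in Complexity Theory*, 1994.

[4] L. Babai. Random oracles separate PSPACE from the polynomial-time hierarchy. *Inform. Process. Lett.* 26, 1987.

[5] J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.

[6] Y. Ishai and E. Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. *ICALP*, 2002.

[7] A. Degwekar, V. Vaikuntanathan and P. N. Vasudevan. Fine-grained cryptography. *CRYPTO*, 2016.

[8] D. Grier, N. Ju and L. Schaeffer. Interactive quantum advantage with noisy, shallow Clifford circuits. arXiv:2102.06833, 2021.

[9] A. Moitra, E. Mossel and C. Sandon. Parallels between phase transitions and circuit complexity? arXiv:1904.05483, 2019.

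[10] A. Mozeika, B. Li and D. Saad. Space of functions computed by deep-layered machines. arXiv:2004.08930, 2020.

[11] P. Diaconis and L. Saloff-Coste. Walks on generating sets of Abelian groups. *Probab. Theory Related Fields* 105, 1996.

[12] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11, 1983.

[13] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[14] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[15] L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.
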